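# Limits to the recovery of a missing fundamental by point processes with refractoriness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refractoriness mixes the harmonics of a periodic input rate, and it has been suggested that neurons recover a missing fundamental in this way. We determine how strong this effect can be for Poisson processes with fixed or independent random dead-time of finite mean. Let the input rate have mean $\lambda_0$, fundamental angular frequency $\omega$, and no harmonics of rank $1,\dots,N-1$. We maximize the steady-state vector strength of the output at the fundamental over all such inputs and dead-time distributions. As $N\to\infty$, uniformly in $\ell=\lambda_0/\omega$, the supremum is asymptotic to $a^2\coth(\pi a/2)/(1+a^2)$, where $a=\pi\ell(\ell+\sqrt{1+\ell^2})/N$. A prescribed degree of phase locking therefore requires a mean input rate of order $\omega\sqrt N$, and a tuned fixed dead-time attains the sharp constant. If the mean rate and the dead-time distribution are held fixed, the optimum decays as $1/N$ for a fixed dead-time that is not a multiple of the period. It decays as $1/N^2$ for an absolutely continuous dead-time density that vanishes at zero and has an integrable derivative. We compute both constants. Monotone relative refractoriness gives the same asymptotic optimum when both $N$ and $\ell$ tend to infinity.

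## I. Introduction

A nerve cell that has just fired, or a detector that has just registered a photon, cannot respond for a while. In the simplest description, an active component produces events at an input rate $\lambda(t)$, and each event is followed by a dead-time. A fixed duration gives the Poisson process with dead-time (PPD), and independent random durations give the Poisson process with random dead-time (PPRD). The output rate of an ensemble of such processes depends nonlinearly on the input, so it can contain frequencies that the input lacks.

The distortion of periodic signals by refractoriness was analyzed in [1]. Deger, Helias, Cardanobile, Atay and Rotter [2] derived the exact relation between the input and output spectra of the PPD and the PPRD. They proposed that it may underlie the perception of the missing fundamental [3]: a population driven by higher harmonics alone generates the lowest one by itself. For detectors, the phases of successive events were described as a Markov chain in [4], where it was also observed that a dead-time slightly shorter than the period acts as a gate. Bounds on parameter estimation from such data were obtained in [5]. Responses at a missing fundamental are also known in noisy threshold systems, as ghost stochastic resonance [6], and pitch extraction has been simulated in populations of chopper neurons [7]. To our knowledge, the largest fundamental that refractoriness can produce from high harmonics has not been determined.

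Here we determine it asymptotically, as the rank $N$ of the lowest harmonic in the input grows. Two effects compete. The input can displace the phase of the next event by an amount of order $1/N$, while the Poisson waiting time adds a variance $(\omega/\lambda_0)^2$ to that phase. They balance at $\lambda_0\sim\omega\sqrt N$. We prove that this is the true threshold and find the exact transition curve.

In Section II we state the main result and derive an identity for the low harmonics of the output, which also gives bounds for finite $N$. Section III proves the upper bound for all dead-time distributions. In Section IV we construct inputs that attain it, and show that two harmonics already reach the threshold up to a constant factor. Section V treats a prescribed dead-time distribution. Fixed and gamma-distributed dead-times, which behave similarly in the examples of [2], here obey different power laws. Section VI extends the optimum at high input rates to monotone relative refractoriness.

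Three of our tools come from elsewhere: rescaling to operational time [8], Hörmander's one-sided form of Bohr's inequality [9], and integration over level sets as in Talenti's symmetrization method [10] (see [11] for operators with bounded drift).

## II. Dynamics of an ensemble driven by high harmonics

We measure time in units of $1/\omega$. The period is then $2\pi$ and the mean input rate is $\ell=\lambda_0/\omega>0$. For a periodic function $f$ we write $\langle f\rangle$ for its mean, $\hat f_k=\langle fe^{-ikt}\rangle$ for its harmonics and $\|f\|$ for its supremum norm. If $\langle f\rangle=0$, then $\mathcal If$ is the primitive of $f$ with mean zero. For $N\ge2$, let $\mathcal L(N,\ell)$ be the set of continuous periodic inputs with

$$\lambda\ge0,\qquad\langle\lambda\rangle=\ell,\qquad\hat\lambda_k=0\quad\text{for }1\le|k|<N .$$

The dead-time distribution $\rho$ is a probability measure on $[0,\infty)$ with finite mean, and $\hat\rho_k=\int e^{-ikx}\rho(dx)$. The active fraction $A$, the output rate $\nu$ and the recovery rate $r$ obey [2]

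$$A'=r-\nu,\qquad\nu=\lambda A,\qquad r=\rho\star\nu, \tag{1}$$

where $\star$ denotes convolution. For periodic solutions the first equation is equivalent to

$$A(t)=\int_{-\infty}^t r(s)\exp\Big(-\int_s^t\lambda\Big)\,ds. \tag{2}$$

Thus $\nu$ is an invariant density of the Markov chain of event phases (compare [4]). The transition density of this chain is at least $e^{-2\pi\ell}\lambda(t)$. By Doeblin's theorem, a nonnegative periodic solution exists and is unique up to a factor.

Write $\beta_k=\hat\nu_k$. We measure the recovered fundamental by the vector strength [12]

$$V=|\beta_1|/\beta_0\in[0,1].$$

Since $V$ does not depend on the factor, we rescale $A,\nu,r$ so that $\beta_0=1$. Then $\langle r\rangle=1$ and $\langle|A'|\rangle\le2$. Define

$$\epsilon=\frac\pi N,\qquad a=\epsilon\,\ell\big(\ell+\sqrt{1+\ell^2}\big),\qquad
\Psi(a)=\frac{\int_0^\pi e^{-at}\cos t\,dt}{\int_0^\pi e^{-at}\,dt}=\frac{a^2}{1+a^2}\coth\frac{\pi a}2. \tag{3}$$

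The function $\Psi$ increases strictly from $0$ to $1$, and $\Psi(a)\sim2a/\pi$ as $a\to0$. Our main result is the following.

*Let $V_N(\ell)$ be the supremum of $V$ over all $\lambda\in\mathcal L(N,\ell)$ and all $\rho$. Then*

$$\lim_{N\to\infty}\ \sup_{\ell>0}\ \left|\frac{V_N(\ell)}{\Psi(a)}-1\right|=0. \tag{4}$$

*The same holds if only fixed dead-times and inputs with finitely many harmonics are admitted.*

In particular, for $0<v<1$,

$$\inf\{\ell:V_N(\ell)\ge v\}\sim\sqrt{\frac{\Psi^{-1}(v)}{2\pi}\,N}\qquad(N\to\infty). \tag{5}$$

We begin the proof with two consequences of a gap in the spectrum. Let $f$ be real, periodic and continuously differentiable, with $f'\ge-1$ and $\hat f_k=0$ for $|k|<n$. With $c=\pi/n$,

$$|f|\le c,\qquad\mathcal If\ge-c^2/3. \tag{6}$$

These inequalities are of the type proved in [9], and we include a short proof. It uses the Sturm–Hurwitz argument: a nonzero, piecewise continuous function without harmonics of rank $|k|<n$ changes sign at least $2n$ times per period. Otherwise it could not be orthogonal to $\prod_i\sin\frac{t-t_i}2$, where the $t_i$ are its sign changes. Let $s$ be the sawtooth of period $2c$ with $s(t)=c-t$ on $(0,2c)$. It has no harmonics of rank $|k|<n$, and $\mathcal Is(0)=-c^2/3$.

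Suppose $\|f\|>c$. After replacing $f(t)$ by $-f(-t)$ if necessary, translating, and multiplying by a factor less than one, we have $f(0)=c$ and $f'>-1$. Then $f-s$ increases strictly on each of the $n$ teeth, jumps downward between them, and is positive on the first. It passes from negative to positive values at most $n-1$ times, a contradiction.

Suppose $\min\mathcal If<-c^2/3$. By scaling and translation we arrange that $f'>-1$ and that the minimum equals $-c^2/3$ and lies at $0$. Then $f(0)=0$. The function $G=\mathcal I(f-s)$ is strictly convex on each tooth and has concave corners between teeth. It has at most $n$ local minima, hence at most $n$ local maxima. One maximum is at $0$, where $G'(0\pm)=\mp c$ and $G(0)=0$. So $G$ is positive on at most $n-1$ arcs, again a contradiction. This proves (6).

For a complex continuous $F$ without harmonics of rank $|k|<n$, we apply (6) to $\Re(e^{i\alpha}\mathcal IF)/\|F\|$ for every $\alpha$ and obtain

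$$\|\mathcal IF\|\le\frac\pi n\|F\|. \tag{7}$$

Now let $\lambda\in\mathcal L(N,\ell)$. We introduce the operational time $\psi(t)=t+\phi(t)$, where $\phi=\mathcal I(\lambda/\ell-1)$. Since $\psi'=\lambda/\ell\ge0$, Eq. (6) gives

$$|\phi|\le\epsilon,\qquad\mathcal I\phi\ge-\epsilon^2/3. \tag{8}$$

Multiplying $A'=r-\nu$ by $e^{-ik\psi}$ and integrating by parts yields the exact identity

$$(1+ik/\ell)\,\langle\nu e^{-ik\psi}\rangle=\langle re^{-ik\psi}\rangle. \tag{9}$$

Let $1\le|k|\le N/2$. The right side of (9) differs from $\hat\rho_k\beta_k-ik\langle r\phi e^{-ikt}\rangle$ by at most $k^2\epsilon^2/2$. To treat the left side, put

$$P_k=\mathcal I(\phi e^{-ikt}),\qquad D_k=\frac ik\,e^{-ikt}\big(e^{-ik\phi}-1+ik\phi\big)-ikP_k. \tag{10}$$

By (7) with $n=N-|k|$ we have $\|P_k\|\le2\epsilon^2$, so $\|D_k\|\le\frac52|k|\epsilon^2$. Differentiation gives $D_k'=\psi'(e^{-ik\psi}-e^{-ikt})$. As $\nu=\ell A\psi'$, it follows that

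$$\langle\nu e^{-ik\psi}\rangle-\beta_k=\ell\langle AD_k'\rangle=\ell\langle(\nu-r)D_k\rangle, \tag{11}$$

which has modulus at most $5\ell|k|\epsilon^2$. Inserting both estimates into (9), we find

$$\Big|\big(1+ik/\ell-\hat\rho_k\big)\beta_k+ik\langle r\phi e^{-ikt}\rangle\Big|\le6|k|\epsilon^2\sqrt{\ell^2+k^2}. \tag{12}$$

For every dead-time distribution,

$$|1+ik/\ell-\hat\rho_k|\ge\sqrt{1+k^2/\ell^2}-1\ge|k|\epsilon/a, \tag{13}$$

and the second inequality is an equality for $k=1$. We obtain two bounds valid for all $N\ge2$:

$$V\le a\big(1+6\epsilon\sqrt{1+\ell^2}\big),\qquad(1-|\hat\rho_1|)\,V\le2\epsilon. \tag{14}$$

The first follows from (12) and (13). The second follows from (9), which implies $V-\epsilon\le|\hat\rho_1|V+\epsilon$.

## III. Upper bound on the recovered fundamental

To prove (4) it suffices to consider sequences with $N\to\infty$ and $a\to a_0\in[0,\infty]$. The rate $\ell$, the input and the dead-time distribution may all vary along the sequence. In this section we show that

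$$\limsup V/\Psi(a)\le1.$$

For $a_0=\infty$ this follows from $V\le1$, so let $a_0<\infty$. Then $\epsilon\ell\to0$, because $(\epsilon\ell)^2\le a\epsilon/2$. With $u=r\phi/\epsilon$, Eqs. (8) and (12) give, for each fixed $k\ne0$,

$$\big(1+ik/\ell-\hat\rho_k\big)\beta_k=-ik\epsilon\,\big(\hat u_k+o(1)\big),\qquad|u|\le r,\qquad\hat r_k=\hat\rho_k\beta_k+o(1). \tag{15}$$

The last relation is in fact exact. We use only (15), for a probability measure $\rho$, a real $u$, and nonnegative $\nu,r$ of mean one. This allows us to reuse the argument in Section VI.

First let $a_0=0$. By (13) and (15), $\beta_k\to0$ for every $k\neq0$, so $r\to1$ weakly as a measure on the circle. Therefore

$$|\hat u_1|\le\max_\alpha\langle r\,|\cos(t-\alpha)|\rangle\longrightarrow2/\pi. \tag{16}$$

Using (13) once more, $V\le a(2/\pi+o(1))$, as required.

Now let $0<a_0<\infty$, so that $\ell\to\infty$ and $2\ell^2\epsilon\to a_0$. Let $\mu$ be the distribution of the dead-time plus $1/\ell$, and put $\gamma_k=2\ell^2(1-\hat\mu_k)$. We multiply (15) by $2\ell^2e^{-ik/\ell}$ and use $e^{-ix}(1+ix)=1+x^2/2+O(x^3)$ to get

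$$(k^2+\gamma_k)\beta_k=-ika_0\hat u_k+o(1),\qquad\Re\gamma_k\ge0. \tag{17}$$

We may pass to subsequences. If $|\gamma_1|\to\infty$, then $V\to0$, so we assume that $\gamma_1$ is bounded. For $k\ge1$, Taylor's formula for $w^k$ on the unit disc gives

$$|e^{-iky}-1-k(e^{-iy}-1)|\le k(k-1)(1-\cos y).$$

Integration with respect to $\mu$ shows that $|\gamma_k|\le k^2|\gamma_1|$.

Along a further subsequence, every $\gamma_k$ converges to some $\gamma_k^\infty$, and $\nu$ and $u$ converge weakly to measures $p$ and $U$. Since $\hat\rho_k\to1$, also $r\to p$. Hence

$$(k^2+\gamma_k^\infty)\hat p_k=-ika_0\hat U_k,\qquad|U|\le p,\qquad\langle p\rangle=1. \tag{18}$$

It follows that $|k\hat p_k|\le a_0|\hat U_k|\le a_0$. So $p$ is a square-integrable function, and then so is $U$. The same inequality now shows that $p'$ is square-integrable. In particular $p$ is absolutely continuous.

The unknown dead-time distribution enters (18) only through $\gamma_k^\infty$, and we eliminate it by a convexity argument. Let $\chi$ be nondecreasing and continuously differentiable, with primitive $X$. Since $X$ is convex,

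$$\big(p(t)-p(t-y)\big)\chi(p(t))\ge X(p(t))-X(p(t-y)).$$

The right side has mean zero in $t$, so

$$\sum_k\gamma_k\,\hat p_k\,\overline{\widehat{\chi(p)}_k}=2\ell^2\langle(p-\mu\star p)\,\chi(p)\rangle\ge0.$$

Both $p$ and $\chi(p)$ have square-integrable derivatives, and $\gamma_k=O(k^2)$ uniformly. By dominated convergence the sum remains nonnegative when $\gamma_k$ is replaced by $\gamma_k^\infty$. Testing (18) against $\chi(p)$ thus yields

$$\langle\chi'(p)\,p'^2\rangle\le a_0\langle U\chi'(p)\,p'\rangle\le a_0\langle\chi'(p)\,p\,|p'|\rangle.$$

By the Cauchy–Schwarz inequality, this implies

$$\langle\chi'(p)\,p\,|p'|\rangle\le a_0\langle\chi'(p)\,p^2\rangle.$$

Take $0<s_1<s_2$ in the range of $p$, and let $s^2\chi'(s)$ increase to the indicator function of $(s_1,s_2)$. The periodic function $p$ traverses this interval at least twice, so

$$2\log(s_2/s_1)\le a_0\,\big|\{t\in[0,2\pi):s_1<p(t)<s_2\}\big|. \tag{19}$$

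In particular $\min p>0$. Let $p^*$ be the even rearrangement of $p$ that is nonincreasing on $[0,\pi]$. For $0\le t_1<t_2\le\pi$, Eq. (19) gives

$$\log\big(p^*(t_1)/p^*(t_2)\big)\le a_0(t_2-t_1).$$

So $p^*(t)e^{a_0t}$ is nondecreasing on $[0,\pi]$, while $\cos t$ decreases. The Hardy–Littlewood rearrangement inequality, followed by Chebyshev's integral inequality with weight $e^{-a_0t}$, gives

$$\lim V=|\hat p_1|\le\frac{\int_0^\pi p^*\cos t\,dt}{\int_0^\pi p^*\,dt}\le\Psi(a_0).$$

This completes the upper bound.

## IV. Inputs that attain the bound

We use trains of narrow pulses whose spacing is slightly modulated. During one half of the period a component recovers just before a pulse, and during the other half just after one.

Fix $n\ge2$ and put $K_j=1-j/n$. All sums over $j$ run from $1$ to $n-1$. For an integer $M$ and a trigonometric polynomial $\zeta$ of degree at most $m<M$ with $|\zeta|\le1$, let

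$$z(t)=\zeta(t)e^{iMt},\qquad\lambda(t)=\ell\Big(1+2\Re\sum_jK_jz(t)^j\Big). \tag{20}$$

As a function of $z$, the bracket is harmonic and equals the Fejér kernel on $|z|=1$, so it is nonnegative for $|z|\le1$. All harmonics of $z^j$ have rank at least $M-m$. Thus $\lambda\in\mathcal L(N,\ell)$ whenever $M-m\ge N$.

Let $M\to\infty$ with $m/M\to0$. We have $ijMz^j=(z^j)'-(\zeta^j)'e^{ijMt}$, and $\|(\zeta^j)'\|\le jm$ by Bernstein's inequality. Hence (7) gives, uniformly in $t$,

$$M\phi=2\sum_j\frac{K_j}j\,\Im z^j+o(1). \tag{21}$$

Suppose also that $\ell/M\to0$, and consider a PPD whose dead-time $d$ may depend on $M$. Then, for each fixed $k$,

$$M\langle r\phi e^{-ikt}\rangle=\langle rb\,e^{-ikt}\rangle+o(1),\qquad
b(t)=2\sum_j\frac{K_j^2}j\,\Im\Big[\big(z(t)\overline{z(t-d)}\big)^j\Big]. \tag{22}$$

To see this, note that $r(t)=\lambda(t-d)A(t-d)$. By (21), the two averages in (22) differ by $\ell\langle A(t-d)F(t)\rangle+o(1)$, where

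$$F(t)=\frac{\lambda(t-d)}\ell\Big(2\sum_j\frac{K_j}j\Im z(t)^j-b(t)\Big)e^{-ikt}.$$

Multiplying out gives $F=\sum_{|s|<2n}c_s(t)e^{isMt}$, with uniformly bounded trigonometric polynomials $c_s$ of degree $o(M)$. The definition of $b$ makes $c_0=0$. So $\|\mathcal IF\|=O(1/M)$ by (7). Integrating by parts and using $\langle|A'|\rangle\le2$, we get $\ell\langle A(t-d)F\rangle=O(\ell/M)$. This proves (22).

We now choose the modulation. Let $a$ remain bounded, so that $\ell=O(\sqrt N)$, and put $m=\lfloor N^{3/4}\rfloor$. Suppose that $M$ and $d$ satisfy

$$M\ge N+m,\qquad M/N\to1,\qquad e^{iMd}\to1,\qquad1/|\sin(d/2)|=O(\sqrt N). \tag{23}$$

For fixed $\eta\in(0,\pi)$ define

$$\vartheta(t)=\frac{\eta\cos(t+d/2)}{2\sin(d/2)},\qquad\text{so that}\qquad\vartheta(t)-\vartheta(t-d)=-\eta\sin t.$$

Let $\zeta$ be the Fejér mean of degree $m$ of $e^{i\vartheta}$. Then $|\zeta|\le1$ and

$$\|\zeta-e^{i\vartheta}\|=O(\|\vartheta'\|\,m^{-1}\log m)\to0.$$

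Consequently $z(t)\overline{z(t-d)}\to e^{-i\eta\sin t}$ uniformly, and (22) becomes

$$\hat u_k=-\langle r\sigma e^{-ikt}\rangle+o(1),\qquad\sigma(t)=\frac2\pi\sum_j\frac{K_j^2}j\sin(j\eta\sin t). \tag{24}$$

The partial sums of $\sum_{j\ge1}j^{-1}\sin jx$ are uniformly bounded and converge to $(\pi-x)/2$ on $(0,2\pi)$. Summation by parts then shows that $\sigma(t)\to\operatorname{sign}(\sin t)$, boundedly and pointwise, if first $n\to\infty$ and then $\eta\to0$. We always take these two limits after $N\to\infty$.

It remains to tune the dead-time. Put

$$\delta=\arctan\frac1\ell,\qquad J=\Big\lceil\frac{\delta(N+m)}{2\pi}\Big\rceil,\qquad M=\Big\lceil\frac{2\pi J}\delta\Big\rceil,\qquad d=2\pi\Big(1-\frac JM\Big). \tag{25}$$

Then $e^{iMd}=1$ and

$$N+m\le M\le N+m+2\pi/\delta+1,\qquad\delta(1-1/M)<2\pi-d\le\delta.$$

Since $1/\delta=O(1+\ell)$, all conditions in (23) hold.

If $a\to0$, we use $1+i/\ell=(1+\epsilon/a)e^{i\delta}$ and $\hat\rho_1=e^{i\delta}+O(\epsilon)$. They give $|1+i/\ell-\hat\rho_1|\sim\epsilon/a$. Since $r\to1$ weakly, (15) and (24) show that $V/a\to|\hat\sigma_1|$. This is arbitrarily close to $2/\pi$, which matches the upper bound.

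If $a\to a_0\in(0,\infty)$, then $d+1/\ell=2\pi+O(\ell^{-3})$, so $\gamma_k\to0$. By (18) and (24), every weak limit $p$ of $\nu$ solves

$$p'+a_0\sigma p=\text{const}.$$

The function $\sigma$ is odd and therefore has mean zero. We multiply by $e^{a_0\mathcal I\sigma}$ and integrate over a period to see that the constant vanishes. Hence $p\propto e^{-a_0\mathcal I\sigma}$. As $\sigma\to\operatorname{sign}(\sin t)$, this density tends uniformly to a multiple of $e^{-a_0|t|}$ on $[-\pi,\pi]$, whose vector strength is $\Psi(a_0)$.

If $a\to\infty$, fix any finite $a_1>0$ and let $N'=\lceil Na/a_1\rceil$. Eventually $\mathcal L(N',\ell)\subset\mathcal L(N,\ell)$, and the parameter $a$ that belongs to $N'$ tends to $a_1$. The preceding case gives $\liminf V_N(\ell)\ge\Psi(a_1)$, which is arbitrarily close to one. All these constructions use a fixed dead-time and finitely many harmonics. The proof of (4) is complete.

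Narrow pulses served to obtain the sharp constant, but two harmonics suffice for the order $\sqrt N$. Consider

$$\lambda(t)=\ell\Big(1+\tfrac12\cos Nt+\tfrac12\cos(N+1)t\Big). \tag{26}$$

Given $\kappa>0$, choose positive integers $J$ such that $\ell=N/(2\pi J-\frac\pi2-\frac14)$ satisfies $\ell^2/(2N)\to\kappa$. Let $d=2\pi-1/\ell-1/(4N)$. Then $e^{iNd}=i$, $a_0=4\pi\kappa$ and $\gamma_k\to-ik\kappa$.

The input (26) is of the form (20), with $n=2$, $M=N$ and $\zeta=(1+e^{it})/2$. So $b\to(1+\cos t)/4$ and $U=p\,(1+\cos t)/(4\pi)$. Equation (18) reduces to $p'-\kappa p\cos t=\text{const}$, and the constant vanishes as before. The output therefore converges weakly to the von Mises density $p\propto e^{\kappa\sin t}$, and

$$V\longrightarrow I_1(\kappa)/I_0(\kappa), \tag{27}$$

where $I_0,I_1$ are modified Bessel functions. This ratio tends to one as $\kappa\to\infty$.

## V. Fixed and random dead-time

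So far the dead-time was adapted to the input. We now fix $\ell$ and $\rho$, and denote by $V_N(\ell,\rho)$ the supremum of $V$ over $\mathcal L(N,\ell)$. With the coefficient $q_1=(1-\hat\rho_1)/i$ of [2], we have

$$1+i/\ell-\hat\rho_1=(i/\ell)(1+\ell q_1),$$

which is nonzero by (13). We prove two statements.

*For a fixed dead-time $d$ that is not a multiple of $2\pi$,*

$$\lim_{N\to\infty}N\,V_N(\ell,\rho)=\frac{2\ell}{|1+\ell q_1|}. \tag{28}$$

*If $\rho$ has a density which, extended by zero, is absolutely continuous on $\mathbb R$ with integrable derivative, then*

$$\lim_{N\to\infty}N^2\,V_N(\ell,\rho)=\frac{\pi\ell\sqrt{1+4\ell^2}}{6\,|1+\ell q_1|}. \tag{29}$$

The second statement covers all gamma densities proportional to $x^se^{-\beta x}$ with $s>0$. In the case excluded from the first, $r=\nu$, so $A$ is constant and $V=0$.

For (28), note that $a\to0$ and that (15) gives

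$$NV=\frac{\pi\ell\,|\hat u_1|}{|1+\ell q_1|}+o(1).$$

The upper bound is (16). For the lower bound, the integers $M$ for which $e^{iMd}$ lies in a given neighborhood of $1$ have bounded gaps. So $M$ can be chosen to satisfy (23). Then (24) gives $|\hat u_1|\to|\hat\sigma_1|$, which is arbitrarily close to $2/\pi$.

For (29), take any sequence of inputs $\lambda\in\mathcal L(N,\ell)$. Again $\beta_k\to0$ for $k\ne0$. We have $r'=\rho'\star\nu$, and the periodization of $\rho'$ can be approximated in $L^1$ by trigonometric polynomials of mean zero. Hence $\langle|r'|\rangle\to0$, and $r\to1$ uniformly. By (2) and (8), also $\ell A\to1$ uniformly. It follows that

$$\langle|\nu-r-\phi'|\rangle=\langle|(\ell A-1)\psi'+1-r|\rangle\to0.$$

We now expand (9) for $k=1$ to second order. Put $C=\langle\phi^2e^{-it}\rangle$. Since $\langle r\phi e^{-it}\rangle=-\langle r'P_1\rangle=o(\epsilon^2)$, the right side is

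$$\hat\rho_1\beta_1-C/2+o(\epsilon^2).$$

For the left side, (11) gives $\langle\nu e^{-i\psi}\rangle=\beta_1+\ell\langle\phi'D_1\rangle+o(\epsilon^2)$, and

$$\langle\phi'D_1\rangle=-\langle\phi D_1'\rangle=i\langle\phi^2\psi'e^{-it}\rangle+O(\epsilon^3)=iC+O(\epsilon^3).$$

In the last step we integrated $\phi^2\phi'=(\phi^3/3)'$ by parts. Thus

$$(i/\ell)(1+\ell q_1)\,\beta_1=\big(\tfrac12-i\ell\big)C+o(\epsilon^2). \tag{30}$$

It remains to show that the supremum of $N^2|C|$ tends to $\pi/3$.

For a suitable $\alpha$ we have $|C|\le\langle\phi^2w\rangle$, where $w=\max(\cos(t-\alpha),0)$. Integration by parts gives

$$\langle\phi^2w\rangle=-\langle(\mathcal I\phi)\,\psi'w\rangle-\langle(\mathcal I^2\phi)\,w'\rangle-\langle(\mathcal I\phi)\,\phi\,w'\rangle.$$

The last two terms are $O(\epsilon^3)$ by (7). By (8), the first is at most $\frac13\epsilon^2\langle\psi'w\rangle$, and $\langle\psi'w\rangle=1/\pi+O(\epsilon)$. Hence $N^2|C|\le\pi/3+o(1)$.

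Conversely, use (20) with a fixed real trigonometric polynomial $0\le\zeta\le1$ of degree $m$, and $M=N+m$. By (21),

$$N^2C\longrightarrow2\sum_j\frac{K_j^2}{j^2}\,\langle\zeta^{2j}e^{-it}\rangle.$$

Let $\zeta$ run through the Fejér means of the indicator function of $\{\cos t>0\}$, and then let $n\to\infty$. The right side tends to $2\cdot\frac{\pi^2}6\cdot\frac1\pi=\frac\pi3$. With (30), this proves (29).

## VI. Relative refractoriness

Neurons regain their excitability gradually. A common model has the hazard function $\lambda(t)g(\tau)$, where $\tau$ is the time since the last event. We assume that the recovery function $g:[0,\infty)\to[0,1]$ is nondecreasing, right-continuous and not identically zero. A steady state $\nu$ is an invariant density of the chain of event phases, again scaled to mean one.

*If $N\to\infty$ and $\ell\to\infty$, the supremum of $V$ over all $\lambda\in\mathcal L(N,\ell)$ and all such $g$ is $(1+o(1))\Psi(a)$.*

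The lower bound follows from (4), because a step function $g$ gives the PPD. For the upper bound we may assume that $a$ is bounded, and it suffices to establish (15).

For constant input, the survivor function is $S(\tau)=\exp(-\ell\int_0^\tau g)$ and the interval density is $\iota=\ell gS$. We extend $g$ and $\iota$ by zero to $\tau<0$. The measure $\iota'=\ell S\,dg-\ell^2g^2S\,d\tau$ has total variation at most $2\ell$. Following the representation of renewal processes as PPRDs in [2], put

$$\rho=\iota+\iota'/\ell=S\,dg+\ell g(1-g)S\,d\tau.$$

This is a probability measure with $\hat\rho_k=(1+ik/\ell)\hat\iota_k$, where $\hat\iota_k=\int e^{-ik\tau}\iota(\tau)\,d\tau$.

The representation holds for constant input only, so we treat the modulation directly. Integration by parts gives

$$\int_0^\tau g(x)\phi'(t+x)\,dx=g(\tau)\phi(t+\tau)-\int_{[0,\tau]}\phi(t+x)\,dg(x)=g(\tau)\big[\phi(t+\tau)-\epsilon v(t,\tau)\big],$$

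with a real function $v$ such that $|v|\le1$. Since $\epsilon\ell\to0$ and $g\le1$, the survivor function after an event at time $t$ is

$$S_t(\tau)=S(\tau)-\iota(\tau)\big[\phi(t+\tau)-\epsilon v(t,\tau)+O(\ell\epsilon^2)\big],$$

uniformly in $t$ and $\tau$. Invariance of $\nu$ implies

$$\beta_k=\Big\langle\nu(t)e^{-ikt}\Big(1-ik\int_0^\infty S_t(\tau)e^{-ik\tau}d\tau\Big)\Big\rangle.$$

The term containing $\phi(t+\tau)$ is negligible, because $|\int\iota(\tau)P_k'(t+\tau)\,d\tau|\le2\ell\|P_k\|\le4\ell\epsilon^2$. For fixed $k\neq0$ we are left with

$$(1-\hat\iota_k)\beta_k=-ik\epsilon\big(\hat u_k+o(1)\big),\qquad u(s)=\int_0^\infty\nu(s-\tau)\,\iota(\tau)\,v(s-\tau,\tau)\,d\tau.$$

Here $|u|\le\iota\star\nu$. Multiplying by $1+ik/\ell$, which tends to one, we obtain (15) with $r=\iota\star\nu$. The result of Section III completes the proof.

## VII. Discussion

We have determined how far the mechanism proposed in [2] can go when the input contains only harmonics of high rank. Refractoriness alone can produce almost perfect locking to a fundamental arbitrarily far below every frequency in the input. It does so once the mean input rate is a large multiple of $\omega\sqrt N$, the geometric mean of the fundamental and the lowest input frequency, and (5) shows that no lower order suffices. The optimum is approached by a fixed dead-time slightly shorter than the period. Neither a random dead-time nor a gradual monotone recovery lowers this threshold.

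The conditions for strong recovery are demanding. By the second bound in (14), it requires $1-|\hat\rho_1|=O(1/N)$ at any input rate, so the dead-time must be nearly deterministic modulo the period. At moderate rates the effect is small. For a fundamental of 200 Hz, a mean input rate of 200 per second and $N=10$, the first bound in (14) gives $V<0.18$ for every input and every dead-time distribution. Equations (28) and (29) show that a smooth spread of dead-times costs a further power of $N$. The reason is that the leading term in (12) needs recovery times that are correlated with the fine structure of the input.

Our results concern the spectrum of the input rate $\lambda$. A nonlinearity that precedes event generation, such as rectification in a hair cell, can place the fundamental in $\lambda$ itself and is not restricted by them. The sharp constants are asymptotic in $N$. The exact optimum for small $N$, in particular when only the fundamental is missing, remains open.
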